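\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\soc}{\operatorname{soc}}
\newcommand{\conv}{\operatorname{conv}}

\title{An SOCP Approach for Quadratic Fractional Programming:
Polynomially Many Cones Without Simultaneous Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem (P) of minimizing a ratio of quadratic functions in $n$
variables under a two-sided quadratic constraint has an exact
semidefinite formulation. If the denominator is constant,
second-order cones suffice, by a canonical form for two symmetric
matrices. A ratio involves three matrices, for which no such form is
available. We show that the matrix inequalities describing (P) can
nevertheless be replaced, {\it exactly}, by $O(n^4\log n)$
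three-dimensional second-order cones. No diagonalizability,
definiteness or eigenvalue gap is assumed. The same bound holds for
every linear matrix inequality of order $n$ in two variables and for
the numerical range of every $n\times n$ matrix. These results follow
from a general theorem: a closed convex set in the plane whose
boundary lies on a curve of degree $d$ has an exact formulation with
$O(d^4\log d)$ such cones. Scheiderer had proved that finitely many
cones suffice, with no bound in terms of $d$. We also show that
$\Omega(d)$ cones can be necessary, and that in dimension four the
number of cones is unbounded already among representable bodies of
degree three.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{An SOCP approach for quadratic fractional programming}

\section{Introduction}\label{sec:1}
We consider the quadratic fractional program
\begin{equation}\label{P}
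{\rm (P)}\quad \lambda^*=\inf\left\{\frac{f_1(x)}{f_2(x)}:x\in X\right\},
\qquad X=\{x\in\R^n:u\le g(x)\le v\},
\end{equation}
where $f_1,f_2,g$ are quadratic functions, $X\ne\emptyset$ and $f_2>0$
on $X$. For a quadratic function $F(x)=x^TAx+2b^Tx+c$ we write
$M(F)=\left(\begin{smallmatrix}A&b\\ b^T&c\end{smallmatrix}\right)$.
Thus $F\ge0$ on $\R^n$ if and only if $M(F)\succeq0$.

Dinkelbach's method \cite{Dink} reaches $\lambda^*$ through a sequence
of nonfractional problems. Beck and Teboulle \cite{BT}, for an
ellipsoidal constraint, and Nguyen, Sheu and Xia \cite{NSX}, for (P),
obtained it instead from a semidefinite program (SDP). The constraint
qualification needed in \cite{NSX} for the two-sided case can be
removed with the S-lemmas of \cite{XWS,WX}. These SDPs are built from
linear matrix inequalities (LMIs) such as
\begin{equation}\label{LMI}
M(f_1)-\lambda M(f_2)+\mu M(g-v)\succeq0,
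\end{equation}
which have order $n+1$ but only two variables.

When $f_2=1$, problem (P) is the generalized trust region subproblem,
and a large semidefinite block is not needed. Ben-Tal and den Hertog
\cite{BH} gave an exact second-order cone program (SOCP) when the two
Hessians are simultaneously diagonalizable via congruence (SDC).
Jiang, Li and Wu \cite{JLW} removed the SDC assumption by using the
canonical form of a pair of symmetric matrices. This route is closed
for a ratio. By the theorem of Helton and Vinnikov \cite{HV}, the
determinant in (\ref{LMI}) can be any hyperbolic polynomial of degree
$n+1$. It is generically irreducible, and then no congruence splits
the three matrices into smaller blocks. We ask whether (\ref{LMI})
can still be expressed by polynomially many second-order cones.

The three-dimensional second-order cone is isomorphic to the cone of
positive semidefinite $2\times2$ matrices. Accordingly, a {\it
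formulation of size $N$} of a set $K\subset\R^k$ is a description
\begin{equation}\label{form}
K=\{x:\ \exists y,\ (x,y)\in L,\ A_i(x,y)\succeq0,\ i=1,\dots,N\},
\end{equation}
where $L$ is an affine subspace and the $A_i$ are affine maps into the
real symmetric $2\times2$ matrices. A linear inequality counts as one
cone. The least size is denoted by $\soc(K)$. Only the image of $L$
under $(x,A_1,\dots,A_N)$ matters, so $k+3N$ variables and equations
always suffice. We say that a closed convex set has {\it degree at
most $d$} if a nonzero real polynomial of degree at most $d$ vanishes
on its boundary.

Fawzi \cite{Faw} proved that $\soc(K)=\infty$ for the cone of positive
semidefinite $3\times3$ matrices; see also Averkov \cite{Ave}. In the
plane, Scheiderer showed that convex semialgebraic sets have
semidefinite representations \cite{S18}, and then that the closed ones
satisfy $\soc(K)<\infty$ \cite{S21}. His later papers \cite{S24,S25}
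treat hulls of space curves and smooth hyperbolicity cones. These
results control the order of the blocks but not their number, and the
absence of general size bounds is noted in \cite{S21}. The difficulty
is degeneration: already for curves of genus one, the order of the
exact moment relaxation tends to infinity in certain families of fixed
degree \cite{S11}. Size bounds are known for special curves, such as
rational curves \cite{Hen} and certain M-curves \cite{KS}, but they
use large semidefinite blocks. We know of no earlier bound on
$\soc(K)$ in terms of the degree alone, even for sets of the form
(\ref{LMI}). Our main result is a polynomial one.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every $d\ge2$ and
every closed convex set $K\subset\R^2$ of degree at most $d$,
$$\soc(K)\le C\,d^4\log d.$$
\end{theorem}

As in \cite{GPT,S21}, we factor the slack between boundary points and
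tangent lines. The new tool is a Taylor formula for algebraic
functions, Theorem \ref{taylor}, whose remainder is certified by few
cones however close the other branches of the function may be. It
rests on two facts. First, a contractive system with $N$ squarings
yields such a certificate with $O(N)$ cones. Second, a bounded branch
of an algebraic function solves a small contractive system. The second
fact is a quantitative relative of the Artin--Mazur description of
Nash functions \cite{AM}. We prove it with H\"ormander's $L^2$ estimate
\cite{Hor} and the evaluation scheme of Paterson and Stockmeyer
\cite{PS}. The boundary is then covered by discs and annuli, in the
spirit of the complex cells of Binyamini and Novikov \cite{BN}.

Section \ref{sec:2} derives the consequences of Theorem \ref{main} for
(P). Section \ref{sec:3} establishes the Taylor formula, and Section
\ref{sec:4} uses it to prove Theorem \ref{main}. Lower bounds are
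given in Section \ref{sec:5}, and open questions in Section
\ref{sec:6}. The letter $C$ and the symbol $O(\cdot)$ denote absolute
constants, which may change from line to line.

\section{Quadratic fractional programming by second-order cones}
\label{sec:2}

\subsection{Operations on formulations}
We need two standard facts; see \cite{BTN,GPT}.

\begin{lemma}\label{ops}
(i) If $K$ is nonempty and bounded, the cone
$\{(\theta,\theta x):\theta\ge0,\ x\in K\}$ has a formulation of size
$\soc(K)+1$. For nonempty bounded convex sets $K_1,\dots,K_l$,
$$\soc(\conv(K_1\cup\dots\cup K_l))\le\sum_i(\soc(K_i)+1).$$
(ii) Let $K$ be compact and convex with $0$ in its interior, and let
$\soc(K)\le N$. Then the polar satisfies $\soc(K^\circ)\le N+1$, and
there are positive semidefinite $2\times2$ matrices $A_i(x),B_i(y)$
with
\begin{equation}\label{fact}
1-x^Ty=\sum_{i=0}^N{\rm tr}(A_i(x)B_i(y)),\qquad x\in K,\ y\in K^\circ.
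\end{equation}
\end{lemma}
\begin{proof}
(i) Multiply the constant terms in (\ref{form}) by $\theta\ge0$. A
solution with $\theta=0$ is a recession direction of the lifted set,
so its $x$-part vanishes. For the convex hull, add the cones and set
$\sum_i\theta_i=1$.

(ii) Restrict each block to the smallest face containing its feasible
values. The system becomes strictly feasible. By conic duality,
$y\in K^\circ$ if and only if $1-x^Ty$ equals, on the affine hull of
the lifted set, a nonnegative constant plus
$\sum_{i=1}^N{\rm tr}(A_iB_i)$ for some $B_i\succeq0$. Both claims
follow.
\end{proof}

\subsection{An exact SOCP for (P)}

\begin{theorem}\label{lmi}
Let $n\ge2$. For Hermitian $n\times n$ matrices $M_0,M_1,M_2$, the set
$$K=\{(\lambda,\mu)\in\R^2:M_0+\lambda M_1+\mu M_2\succeq0\}$$
has a formulation of size $O(n^4\log n)$. So does the numerical range
$\{z^*Mz:z\in\C^n,\ \|z\|=1\}$ of any complex $n\times n$ matrix $M$.
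\end{theorem}
\begin{proof}
Closed convex subsets of a line are trivial, so assume that the sets
have interior points. The kernel of the pencil at an interior point of
$K$ is annihilated by all three matrices. On its orthogonal
complement, the determinant of the pencil is a nonzero polynomial of
degree at most $n$ which vanishes on $\partial K$. Theorem \ref{main}
applies.

The numerical range is compact and convex. Translate it so that $0$ is
an interior point, and write $M=M_1+iM_2$ with $M_1,M_2$ Hermitian. Its
polar is given by $I-\lambda M_1-\mu M_2\succeq0$, and Lemma
\ref{ops}(ii) applies.
\end{proof}

For (P), the main case is the one in which the Slater condition of
\cite{NSX} holds:

\medskip
\noindent{\bf Assumption A}\hspace*{1.2cm}
$\inf_{x\in\R^n}g(x)<u\le v<\sup_{x\in\R^n}g(x)$.
\medskip

\noindent We use the S-lemma with equality \cite{XWS} in the following
form. Let $h$ be a quadratic function which is not affine and takes
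both signs. If a quadratic function $F$ is nonnegative on $\{h=0\}$,
then $F+\mu h\ge0$ on $\R^n$ for some $\mu\in\R$.

\begin{theorem}\label{frac}
Let $n\ge2$, let Assumption A hold, and suppose that $g$ is not affine.
Let $\mathcal D$ be the set of pairs $(\lambda,\mu)$ with
$$M(f_1-\lambda f_2+\mu(g-u))\succeq0,\qquad
M(f_1-\lambda f_2+\mu(g-v))\succeq0.$$
Then a real number $\lambda$ satisfies $\lambda\le\lambda^*$ if and
only if $(\lambda,\mu)\in\mathcal D$ for some $\mu$. Moreover,
$\soc(\mathcal D)=O(n^4\log n)$.
\end{theorem}
\begin{proof}
The size bound is Theorem \ref{lmi} for a pencil of order $2n+2$. The
first assertion is the known duality for (P), see \cite{NSX,WX}, and we
include its short proof. Put $F=f_1-\lambda f_2$, so that
$\lambda\le\lambda^*$ means $F\ge0$ on $X$. At a point of $X$, one of
$\mu(g-u)$ and $\mu(g-v)$ is nonpositive. Hence
$(\lambda,\mu)\in\mathcal D$ implies $F\ge0$ on $X$.

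Conversely, let $F\ge0$ on $X$. There are $\mu_u,\mu_v$ with
$F+\mu_u(g-u)\ge0$ and $F+\mu_v(g-v)\ge0$ on $\R^n$. If $\mu_u\le0$,
take $\mu=\mu_u$. If $\mu_v\ge0$, take $\mu=\mu_v$. Otherwise the two
inequalities give $F\ge0$ on $\{g\le u\}$ and on $\{g\ge v\}$, and we
take $\mu=0$.
\end{proof}

\begin{rem}\rm
The remaining cases also fall under Theorem \ref{lmi}. If Assumption A
fails, (P) is unconstrained or one-sided, and \cite{NSX} describes
$\lambda^*$ by an LMI of order at most $n+2$ in at most two variables.
Suppose that it holds and $g$ is affine. For $u<v$ we use the one-sided
constraint $(g-u)(g-v)\le0$, and for $u=v$ we eliminate a variable.
\end{rem}

\begin{rem}\rm
Theorem \ref{frac} describes the whole set $\mathcal D$ of lower bounds
and multipliers, not only the number $\lambda^*$. The cones can
therefore replace the LMIs in any larger model involving $\lambda$ and
$\mu$. As in the SDC approach, their coefficients depend nonlinearly on
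the data. One cannot keep the data as variables of the formulation,
since this would represent the positive semidefinite cone of order
$n+1\ge3$, contrary to \cite{Faw}.
\end{rem}

\section{A second-order cone Taylor formula for algebraic functions}
\label{sec:3}

\subsection{Kernels and contractive quadratic systems}
For a function $F$ on an open interval $I$, write $\Delta F=F(s)-F(t)$.
A function $T$ on $I\times I$ has {\it cost at most $N$} if
\begin{equation}\label{cost}
T(s,t)=\sum_{k=1}^N\alpha_k(s)\beta_k(t)(\Delta F_k)^2,
\qquad \alpha_k,\beta_k\ge0,
\end{equation}
for some real functions $\alpha_k,\beta_k,F_k$. Cost is subadditive. It
does not increase under a reparametrization of $I$, or under
multiplication by a nonnegative function of $s$ alone or of $t$ alone.
The next lemma is the factorization principle of \cite{GPT} in our
setting.

\begin{lemma}\label{lift}
Let $I$ be bounded, and let $f$ be convex and continuous on $\bar I$ and
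differentiable on $I$. Suppose that its slack
$S(s,t)=f(s)-f(t)-f'(t)(s-t)$ has cost at most $N$. Then some set $Y$
with $\soc(Y)\le N+3$ contains the graph of $f$ over $I$ and lies in the
convex hull of the graph over $\bar I$.
\end{lemma}
\begin{proof}
Write $S$ as in (\ref{cost}). Let $Y$ consist of the points $(x,w)$
with $x\in\bar I$ which lie on or below the chord of $f$, and for which
there are $2\times2$ matrices $Z_k\succeq0$ with
$$w-f(t)-f'(t)(x-t)=\sum_k\beta_k(t)\,(-F_k(t),1)\,Z_k\,(-F_k(t),1)^T
\quad\text{for all }t\in I.$$
These equations define an affine subspace, and they force $w\ge f(x)$.
The point $(s,f(s))$ satisfies them with
$Z_k=\alpha_k(s)(1,F_k(s))^T(1,F_k(s))$.
\end{proof}

For the rest of this section fix $0\le r<1$, and put
$$I=(r,1),\qquad \xi=s,\qquad \eta=r/s,\qquad
\Omega_\tau=\{s\in\C:r/\tau<|s|<\tau\}.$$
On $I$ we have $0\le\xi,\eta\le1$. No constant below depends on $r$.
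Let $Q=(\Delta\xi)^2+(\Delta\eta)^2$. A {\it $(\Gamma,N)$-expansion} of
a differentiable function $e:I\to\R$ is an identity
\begin{equation}\label{exp}
\Delta e=b_1(t)\Delta\xi+b_2(t)\Delta\eta-\Gamma Q+T(s,t),
\end{equation}
where $|b_1|,|b_2|\le\Gamma$ and $T$ has cost at most $N$. Here $T$ is
nonnegative, differentiable in $s$, and zero at $s=t$. Its derivative
in $s$ therefore also vanishes at $s=t$.

For a vector $a$, let $a^2$ be its entrywise square. Norms are
Euclidean norms and the associated operator norms.

\begin{lemma}\label{system}
Let $\Gamma_0\ge1$, and let a differentiable vector function $z$ on $I$
satisfy
\begin{equation}\label{sys}
z=c_0+\xi c_1+\eta c_2+V(Az)^2
\end{equation}
with constant real $c_0,c_1,c_2,V,A$, where $A$ has $N$ rows. Suppose
that $c_1,c_2,V,A$ have norm at most $\Gamma_0$, and that the entries of
$Az$ are bounded in absolute value by $\theta=1/(4\Gamma_0^2)$. Then
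each entry of $z$ has a $(16\Gamma_0^5,\,6N+2)$-expansion.
\end{lemma}
\begin{proof}
Put $a=Az$. Since $\Delta(a_k^2)=2a_k(t)\Delta a_k+(\Delta a_k)^2$,
$$\Delta z=c_1\Delta\xi+c_2\Delta\eta+J(t)\Delta z+V(\Delta a)^2,
\qquad J(t)=2V{\rm diag}(a(t))A.$$
As $\|J(t)\|\le1/2$, we can solve for $\Delta z$. For an entry $e$ of
$z$ this gives
\begin{equation}\label{raw}
\Delta e=b_1(t)\Delta\xi+b_2(t)\Delta\eta+\sum_k\gamma_k(t)(\Delta a_k)^2,
\qquad |b_1|,|b_2|,|\gamma_k|\le2\Gamma_0.
\end{equation}

The kernel $T_1=4\theta^2\|\Delta a\|^2-\|\Delta(a^2)\|^2$ has cost at
most $4N$, because its $k$th term is
$$\big[(\theta-a_k(s))+(\theta-a_k(t))\big]
\big[(\theta+a_k(s))+(\theta+a_k(t))\big](\Delta a_k)^2.$$
Next, $\Delta a=Ac_1\Delta\xi+Ac_2\Delta\eta+AV\Delta(a^2)$. Hence
$$T_2=4\Gamma_0^4Q+2\Gamma_0^4\|\Delta(a^2)\|^2-\|\Delta a\|^2$$
is a positive semidefinite quadratic form, with constant coefficients,
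in $\Delta\xi$, $\Delta\eta$ and $\Delta(a^2)$. It is thus a sum of
$N+2$ terms $(\Delta F)^2$. We have
$T_2+2\Gamma_0^4T_1=4\Gamma_0^4Q-\frac12\|\Delta a\|^2$, and so
$$16\Gamma_0^5Q+\sum_k\gamma_k(t)(\Delta a_k)^2
=4\Gamma_0(T_2+2\Gamma_0^4T_1)
+\sum_k(2\Gamma_0+\gamma_k(t))(\Delta a_k)^2.$$
The right-hand side has cost at most $6N+2$. Together with (\ref{raw}),
this proves the lemma.
\end{proof}

Linear operations are free in (\ref{sys}). Following \cite{PS}, a
polynomial with about $dD$ coefficients can then be evaluated with
about $\sqrt{dD}$ squarings. We must check that the norms stay bounded.

\begin{lemma}\label{baby}
There are absolute constants $R\ge4$ and $\Gamma_1$ with the following
property. Let $D\ge d\ge2$ be integers. Let $\Phi_1(s,y),\Phi_2(s,y)$
be real polynomials of degree at most $d$ in $y$ whose coefficients are
Laurent polynomials in $s$ with exponents in $[-D,D]$. Assume that
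$|\Phi_\nu|\le1/R$ for $s\in\Omega_{2R}$ and complex $|y|\le2$. If
differentiable functions $y_1,y_2,y_3:I\to[-1/R,1/R]$ satisfy
$$y_1=\Phi_1(s,y_1),\qquad y_2=\Phi_2(s,y_2),\qquad
(1+y_2)(1+y_3)=1+y_1,$$
then $y_3$ has a $(\Gamma_1,O(\sqrt{dD}))$-expansion.
\end{lemma}
\begin{proof}
In this proof the constants $C$ do not depend on $R\ge4$. Put
$\Xi_i=(\xi/R)^i$ for $i\ge0$ and $\Xi_i=(\eta/R)^{-i}$ for $i<0$. By
Cauchy's estimates,
\begin{equation}\label{coef}
\Phi_\nu=\sum_{|i|\le D}\sum_{j=0}^d c_{\nu ij}\,\Xi_i\,y^j,
\qquad |c_{\nu ij}|\le R^{-1}2^{-|i|-j}.
\end{equation}
If $r=0$, negative powers do not occur, since $\Phi_\nu$ is bounded
near $s=0$.

Let $q=\lceil\sqrt{dD}\,\rceil$. Let $z$ list, once each, $y_3$ and the
following formal monomials other than $1$:
$$\Xi_i\quad(|i|\le q),\qquad
\Xi_{qi}\,y_\nu^j\quad(|i|\le D/q,\ 0\le j\le d,\ \nu=1,2).$$
There are $O(\sqrt{dD})$ entries. They are distinct nonconstant
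monomials in five quantities bounded by $1/R$, so $\|z\|\le C/R$ on
$I$. We now write one equation for each entry.

The entries $\Xi_1$ and $\Xi_{-1}$ equal $\xi/R$ and $\eta/R$. Every
other entry, except $y_1,y_2,y_3$, is a product of two entries. For
$\Xi_i$ with $2\le|i|\le q$, split $|i|$ into $\lfloor|i|/2\rfloor$ and
$\lceil|i|/2\rceil$. For the remaining monomials $\Xi_{qi}y_\nu^j$,
split $(|i|,j)$ into $(\lfloor|i|/2\rfloor,\lceil j/2\rceil)$ and
$(\lceil|i|/2\rceil,\lfloor j/2\rfloor)$. Each entry occurs as a factor
at most $C$ times. We write each product $ab$ as
$(\frac{a+b}2)^2-(\frac{a-b}2)^2$.

Each monomial in (\ref{coef}) is a product of at most two entries.
Hence
$$y_\nu=c_{\nu00}+l_\nu^Tz+z^TH_\nu z,\qquad\nu=1,2,$$
where $\|l_\nu\|\le C/R$ and $H_\nu$ is symmetric with Frobenius norm at
most $C/R$. In an orthonormal eigenbasis, $z^TH_\nu z$ is a combination
of squares whose coefficient vector has norm at most $C/R$. Finally, we
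substitute these two expressions for the linear terms on the right of
$y_3=y_1-y_2-y_2y_3$, and treat $y_2y_3$ as one more product.

Altogether
$$z=c_0+\xi c_1+\eta c_2+Lz+V(Az)^2,$$
where $A$ has $O(\sqrt{dD})$ rows, $\|L\|\le C/R$, and $c_1,c_2,V,A$
have norm at most $C$. Indeed, $A$ consists of two orthogonal matrices
and a block with boundedly many bounded entries in each row and column.
The matrix $V$ consists of such a block and three rows of bounded norm.
For large $R$ we multiply by $({\rm Id}-L)^{-1}$ and obtain (\ref{sys})
with $\Gamma_0$ independent of $R$. Since $\|Az\|\le C/R$, Lemma
\ref{system} applies once $R$ is a sufficiently large constant.
\end{proof}

\subsection{Separating one branch from the others}
From now on $R$ is the constant of Lemma \ref{baby}, and $\Lambda=25R$.
We consider algebraic functions of the following kind.

\medskip
\noindent{\bf Assumption G}\hspace*{0.3cm} Let $m\ge d\ge2$ be integers
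and $G(s,W)=\sum_{l=0}^dg_l(s)W^l$, where $g_d=1$ and the $g_l$ are real
Laurent polynomials with exponents in $[-m,m]$. The discriminant
$\delta(s)$ of $G$ with respect to $W$ has no zero in $\Omega_\Lambda$.
The function $w$ is holomorphic on $\Omega_\Lambda$ and real on $I$,
with $G(s,w(s))=0$ and $|w|\le1$.
\medskip

The equation $G=0$ need not be well conditioned, because other roots
may be arbitrarily close to $w$. We look for a better generator.

\begin{exam}\rm
Let $G=(W-\rho s^2)^2-\epsilon^2(1+\rho s)$, with $\rho$ small and
fixed. As $\epsilon\to0$, the two branches merge along the whole
interval. However, $h=\frac12+(W-\rho s^2)/(2\epsilon)$ takes the values
$\frac12(1\pm\sqrt{1+\rho s})$. It is close to $1$ on one branch and
close to $0$ on the other. Its coefficients blow up, but its degree
does not.
\end{exam}

To construct such a function in general, let
$$\mathcal X=\{(s,W)\in\C^2:s\ne0,\ \delta(s)\ne0,\ G(s,W)=0\}.$$
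This Riemann surface, possibly disconnected, is an unramified
$d$-sheeted covering of its image in the $s$-plane. The graph $U$ of $w$
is a component of the part of $\mathcal X$ over $\Omega_\Lambda$. We use
the local coordinate $\zeta=\log s$ and its area element $dA$.

H\"ormander's estimate \cite{Hor} takes the following form. If $\varphi$
is smooth and real on $\mathcal X$ with $\varphi_{\zeta\bar\zeta}>0$, and
$\beta$ is smooth with compact support, then there is $\omega$ with
\begin{equation}\label{hor}
\omega_{\bar\zeta}=\beta,\qquad
\int_{\mathcal X}|\omega|^2\exp(-\varphi)\,dA\le
\int_{\mathcal X}\frac{|\beta|^2}{\varphi_{\zeta\bar\zeta}}
\exp(-\varphi)\,dA.
\end{equation}
No further hypothesis on $\mathcal X$ is needed. Indeed, integration by
parts gives
$$\int|F_\zeta-\varphi_\zeta F|^2\exp(-\varphi)\,dA
=\int\big(|F_{\bar\zeta}|^2+\varphi_{\zeta\bar\zeta}|F|^2\big)
\exp(-\varphi)\,dA$$
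for all test functions $F$, and (\ref{hor}) follows from the Riesz
representation theorem.

\begin{lemma}\label{sep}
Under Assumption G, for each $\epsilon\in(0,1)$ there is a holomorphic
function $h$ on $\mathcal X$, with
$h(\bar s,\bar W)=\overline{h(s,W)}$, such that
\begin{equation}\label{sep1}
|h-{\bf 1}_U|\,(1+|W|)\le\epsilon\exp(-m)/d\quad\text{over }\Omega_{2R},
\end{equation}
\begin{equation}\label{sep2}
\int_{\mathcal X}|h|^2(1+|W|^2)(|s|+|s|^{-1})^{-C_\epsilon m}\,dA<\infty.
\end{equation}
Here ${\bf 1}_U$ is the indicator function of $U$, and $C_\epsilon$
depends only on $\epsilon$.
\end{lemma}
\begin{proof}
{\it Step 1: a weight on the base.} Let $w_1(s),\dots,w_d(s)$ be the
roots of $G(s,\cdot)$, and put $\psi(s)=\sum_j\log(1+|w_j(s)|^2)$. By the
formulas of Vieta and Jensen,
\begin{equation}\label{mahler}
\big|\psi(s)-2\log\max_l|g_l(s)|\big|\le Cd.
\end{equation}
Let $\mathcal M(\rho)=\max_l\max_{|s|=\rho}|g_l(s)|$. By the three circles
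theorem, $\log\mathcal M$ is a convex function of $\log\rho$. Its slopes
lie in $[-m,m]$.

Put $\tau=12R$. Let $\ell(s)$ be the affine function of $\log|s|$ which
equals $2\log\mathcal M(|s|)$ at $|s|=\tau$ and at $|s|=r/\tau$. If $r=0$,
replace the second condition by the requirement that the slope be $-2m$.
In both cases the slope lies in $[-2m,2m]$, and
\begin{equation}\label{upper}
\psi-\ell\le Cm\quad\text{on }\Omega_\tau.
\end{equation}

{\it Step 2: a cutoff.} Choose $l$ with
$\max_{|s|=\tau}|g_l|=\mathcal M(\tau)$. Write
$g_l=cs^j\prod_i(s-s_i)$, with $|j|\le m$ and at most $2m$ linear
factors. For $|s|=\rho\in(\tau,2\tau)$,
$$\log\frac{\mathcal M(\tau)}{|g_l(s)|}\le m\log2+
\sum_i\log^+\frac{\tau+|s_i|}{\big|\rho-|s_i|\big|}.$$
Each term of the sum has mean at most $C$ over $\rho\in(\tau,2\tau)$. By
Markov's inequality and (\ref{mahler}), there is an open set of radii in
$(\tau,2\tau)$, of measure at least $\tau/2$, on whose circles
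\begin{equation}\label{lower}
\psi-\ell\ge-Cm.
\end{equation}
If $r>0$, the same argument applies in the variable $r/s$.

Consequently there is a smooth radial function $\chi$ with values in
$[0,1]$, equal to $1$ on $\Omega_\tau$ and to $0$ outside
$\Omega_{2\tau}$, such that $|\chi_{\bar\zeta}|\le C$ and (\ref{lower})
holds on the support of $\chi_{\bar\zeta}$. We regard $\chi$ as a
function on $U$ and extend it by zero to $\mathcal X$. Then
$\chi_{\bar\zeta}$ has compact support, of area at most $C$.

{\it Step 3: the correction.} For an integer $k\ge1$ put
$$\varphi=\psi-\log(1+|W|^2)-\ell+k\log(1+|\xi|^2+|\eta|^2).$$
The first two terms together are the sum of $\log(1+|w_j|^2)$ over the
other $d-1$ sheets, which is smooth and subharmonic. The function $\ell$
is harmonic. Differentiating the last term gives
$$\varphi_{\zeta\bar\zeta}\ge
\frac{|\xi|^2+|\eta|^2}{(1+|\xi|^2+|\eta|^2)^2}>0.$$
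On the support of $\chi_{\bar\zeta}$ this is at least $1/C$. There we
also have $|W|\le1$ and $1+|\xi|^2+|\eta|^2\ge144R^2$. By (\ref{hor}) and
(\ref{lower}), there is $\omega$ with
$\omega_{\bar\zeta}=\chi_{\bar\zeta}$ and
\begin{equation}\label{l2}
\int_{\mathcal X}|\omega|^2\exp(-\varphi)\,dA\le\exp(Cm)(144R^2)^{-k}.
\end{equation}
The function $h=\chi-\omega$ is holomorphic.

Over $\Omega_{4R}$ we have $\chi={\bf1}_U$, so $\omega$ is holomorphic
there. We also have $1+|\xi|^2+|\eta|^2\le36R^2$ there, and
(\ref{upper}) gives
$$\exp(-\varphi)\ge\exp(-Cm)(36R^2)^{-k}(1+|W|^2).$$
Apply the mean value inequality to $\omega$ and $W\omega$ on
$\zeta$-discs of radius $1/2$. It yields
$|\omega|^2(1+|W|^2)\le\exp(Cm)4^{-k}$ over $\Omega_{2R}$. Since $d\le m$,
we obtain (\ref{sep1}) by taking $k$ to be $m$ times a constant depending
on $\epsilon$.

On all of $\mathcal X$, the function
$\varphi+\log(1+|W|^2)-(4m+2k)\log(|s|+|s|^{-1})$ is bounded above. Thus
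(\ref{l2}) gives (\ref{sep2}) for $\omega$. It also holds for $\chi$,
because $|W|\le1$ on $U$, and hence for $h$. Finally, $U$ is invariant
under conjugation, so averaging $h$ with $\overline{h(\bar s,\bar W)}$
preserves both estimates.
\end{proof}

\subsection{The Taylor formula}

\begin{theorem}\label{taylor}
There is an absolute constant $\Gamma\ge1$ with the following property.
Let Assumption G hold. Let $\Pi$ be a real Laurent polynomial with
exponents in $[-m,m]$, and let $1\le E\le\exp(m)$. If $e=E(w-\Pi)$
satisfies $|e|\le1$ on $\Omega_\Lambda$, then $e$ has a
$(\Gamma,O(d\sqrt m))$-expansion on $I$.
\end{theorem}
\begin{proof}
Let $\epsilon>0$ be a small absolute constant, to be fixed at the end,
and take $h$ from Lemma \ref{sep}. On $\mathcal X$ define
$$h_1=h,\qquad h_2=h\cdot\big(1+\epsilon E(W-\Pi(s))\big).$$
We have $|\Pi|\le2$ on $\Omega_\Lambda$. By (\ref{sep1}), over
$\Omega_{2R}$,
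\begin{equation}\label{pisot}
|h_\nu-1|\le3\epsilon\ \text{ on }U,\qquad
|h_\nu|\le3\epsilon/d\ \text{ off }U.
\end{equation}
By (\ref{sep2}), both functions are square integrable against a weight
$(|s|+|s|^{-1})^{-O(m)}$. Consider
$$N_\nu(s,Y)=\prod_{j=1}^d\big(1-Yh_\nu(s,w_j(s))\big).$$
Its coefficients are single-valued holomorphic functions of $s$ away from
$0$ and the zeros of $\delta$.

We claim that the coefficients of $\delta N_\nu$ are real Laurent
polynomials with exponents $O(dm)$. Let $b\ne0$ be a zero of $\delta$.
Near $b$ the sheets form cycles, of lengths $p_1,\dots,p_l$ say. On a
cycle of length $p$, use the parameter $z$ with $z^p=s-b$. Then
$z^{p-1}h_\nu$ is square integrable on a punctured $z$-disc, so it extends
holomorphically. Hence $h_\nu$ grows at most like $|s-b|^{-(p-1)/p}$ on
this cycle, and the coefficients of $N_\nu$ grow at most like
$|s-b|^{-\sum(p_i-1)}$.

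On the other hand, the roots $w_j$ are bounded near $b$, and two roots in
a cycle of length $p$ differ by at most a constant times $|s-b|^{1/p}$.
Thus $\delta=\pm\prod_{i\ne j}(w_i-w_j)$ vanishes at $b$ to order at least
$\sum(p_i-1)$. The singularity of $\delta N_\nu$ at $b$ is therefore
removable.

Near $0$ and $\infty$, the mean value inequality bounds $h_\nu$ by a
constant times $(|s|+|s|^{-1})^{O(m)}$. The exponents of $\delta$ lie in
$[-2dm,2dm]$. This gives the bound on the exponents, and reality follows
from the symmetry of $h$. The claim is proved.

Next we replace $\delta$ by a multiple which is close to $1$. Since
$\delta$ has no zero in $\Omega_\Lambda$, we can write
$\delta=cs^j\delta_+(\xi)\delta_-(\eta)$. Here $\delta_\pm$ are real
polynomials of degree at most $4dm$, with $\delta_\pm(0)=1$ and no zero of
modulus less than $\Lambda$; if $r=0$, then $\delta_-=1$. On the disc of
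radius $\Lambda/2$, both $\delta_\pm$ and $1/\delta_\pm$ are bounded by
$2^{4dm}$. Multiply $\delta_\pm$ by the Taylor polynomial of
$1/\delta_\pm$ of a sufficiently large degree $O(dm)$. As
$2R<\Lambda/4$, the product is within $\epsilon/3$ of $1$ on the disc of
radius $2R$. We obtain a real Laurent polynomial $\tilde\delta$, divisible
by $\delta$ and with exponents $O(dm)$, such that
$|\tilde\delta-1|\le\epsilon$ on $\Omega_{2R}$.

Now put
$$\Phi_\nu(s,y)=y+\tilde\delta(s)N_\nu(s,1+y).$$
By (\ref{pisot}), $N_\nu(s,1+y)=-y+O(\epsilon)$ for $s\in\Omega_{2R}$ and
$|y|\le2$. Hence $|\Phi_\nu|\le C\epsilon$ there, with $C$ independent of
$\epsilon$. On $I$ define the real functions
$$y_1=\frac1{h_1(s,w(s))}-1,\qquad y_2=\frac1{h_2(s,w(s))}-1,\qquad
y_3=\epsilon e.$$
They are $O(\epsilon)$ and satisfy the three equations of Lemma
\ref{baby}. For a sufficiently small absolute $\epsilon$, that lemma
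applies with $D=O(dm)$. Dividing the expansion of $y_3$ by $\epsilon$
completes the proof.
\end{proof}

\section{Formulations of convex sets in the plane}\label{sec:4}
Until Section \ref{sec:4.3}, let $K\subset\R^2$ be compact and convex with
nonempty interior. Let $P(x,w)$ be a square-free real polynomial of degree
$d\ge2$ which vanishes on $\partial K$. After a linear change of
coordinates and a scaling, $P$ is monic of degree $d$ in $w$. The lower
boundary of $K$ is the graph of a continuous convex function $f$ on an
interval $[x_0,x_1]$.

Along a branch of $P=0$ with $P_w\ne0$,
\begin{equation}\label{second}
\frac{d^2w}{dx^2}=-\frac{H}{P_w^3},\qquad
H=P_{xx}P_w^2-2P_{xw}P_xP_w+P_{ww}P_x^2.
\end{equation}
The polynomial $H$ does not vanish identically on an irreducible complex
component of $P=0$ other than a line. Let $Z\subset\C$ consist of the
$x$-coordinates of the zeros of $H$ on these nonlinear components, and of
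the zeros of the discriminant of $P$ with respect to $w$. By B\'ezout's
theorem, $|Z|\le4d^2$. On an open interval which avoids $Z$, the function
$f$ is a simple root of $P$, and so it is analytic.

\subsection{Short arcs and long arcs}
Let $\Theta=C_1d^5$, where the large absolute constant $C_1$ is chosen in
Lemma \ref{long}. An {\it arc} is a non-affine piece of the graph of $f$
with a parametrization $(x(s),w(s))$, $s\in I$, which extends to an
injective holomorphic map on a domain $\Omega\supset I$ with
$x(\Omega)\cap Z=\emptyset$. We use two types, in which $a$ and
$\gamma\ne0$ are real and $1\le p\le d$ is an integer.

\medskip
\noindent{\bf Short arc.} $I=(0,1)$, $\Omega=\{|s|<4\Lambda\}$, and
$x=a+\gamma(1+\rho s)^p$ with $0<\rho\le1/(4\Lambda)$.

\noindent{\bf Long arc.} $I=(r,1)$ with $0\le r<1$,
$\Omega=\Omega_\Theta$, and $x=a+\gamma s^p$.
\medskip

\begin{exam}\rm
The function $\sqrt{x^2+\epsilon^2}$ has branch points $\pm i\epsilon$.
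The number of short arcs needed to cover $\epsilon<x<1$ tends to infinity
as $\epsilon\to0$. A single long arc covers $\Theta\epsilon<x<1$, where
the function is close to $x+\epsilon^2/(2x)$.
\end{exam}

\begin{lemma}\label{cover}
The graph of $f$ is a union of $O(d^2\log d)$ short arcs, long arcs, line
segments and points.
\end{lemma}
\begin{proof}
Let $\mathcal A$ consist of $x_0,x_1$ and the numbers ${\rm Re}\,z$ and
${\rm Re}\,z\pm{\rm Im}\,z$ for $z\in Z$. Then $|\mathcal A|=O(d^2)$. A
{\it gap} is an open interval between consecutive points of $\mathcal A$.
The vertical strip over a gap contains no point of $Z$. Gaps on which $f$
is affine give segments. Split every other gap in $[x_0,x_1]$ into two
halves of the form $x=a\pm\sigma$, $0<\sigma\le L$, where $a\in\mathcal A$
and $2L$ is the length of the gap.

Call an integer $k\le\log_2L$ {\it critical} for such a half if
$k=\lfloor\log_2L\rfloor$, or if $2^k\le|a'-a|<2^{k+1}$ for some
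$a'\in\mathcal A$. We claim that the total number of critical integers,
over all halves, is $O(d^2)$. Suppose that $k<\lfloor\log_2L\rfloor$ is
critical. Then $a'$ lies on the other side of $a$. The gaps between $a$
and $a'$ are shorter than $2^{k+1}$ and have total length at least $2^k$.
Charge $l/2^k$ to each of them, where $l$ is its length. For fixed $k$, a
gap is charged at most twice, namely from the nearest gap of length at
least $2^{k+1}$ on either side. Its total charge is therefore at most
$2\sum_{k:\,2^{k+1}>l}l/2^k\le8$. This proves the claim.

Fix a half with critical integers $k_1<\dots<k_q$, and put $k_0=-\infty$.
It remains to cover it by $O(q\log d)$ arcs and their endpoints. The open
disc with centre $a\pm\sigma$ and radius $\sigma$ lies in the strip over
the gap. Hence $O(q)$ short arcs with $p=1$ cover the values of $\sigma$
with $|\log_2\sigma-k_i|\le2$ for some $i$.

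For $z\in Z\setminus\{a\}$, one of the points
${\rm Re}\,z\pm{\rm Im}\,z$ has distance between $|z-a|$ and $2|z-a|$ from
$a$. It follows that each of the annuli
$$k_i+1<\log_2|x-a|<k_{i+1}-1,\qquad 0\le i<q,$$
is free of $Z$. Continue $f$ around a nonempty such annulus, and let
$p\le d$ be the least number of turns after which it returns. With
$x=a\pm s^p$, it becomes a holomorphic function $w(s)$ on an annulus in
the $s$-plane. The map $s\mapsto(x,w)$ is injective, because the roots of
$P$ are simple there and $p$ is minimal.

For a positive point $s$ of this annulus, let $\varrho$ be its distance to
the boundary, measured in $\log s$. We need only cover the points with
$\varrho\ge(\log2)/p$. Those with $\varrho>\log\Theta$, if any, form one
long arc after a rescaling of $s$. Any other such point is the centre of a
disc of radius $s\min(\varrho,1)/2$ inside the annulus. It is thus the
initial point of a short arc of logarithmic length at least
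$\min(\varrho,1)/C$. Hence $O(\log p+\log\Theta)=O(\log d)$ short arcs
cover the rest.
\end{proof}

\subsection{The cost of an arc}
On an arc, let $\kappa(s)=d^2w/dx^2$. This function is holomorphic and has
no zero on $\Omega$, and it is positive on $I$. In the parameter $s$, the
slack of $f$ is
$$S(s,t)=\Delta w-\frac{w'(t)}{x'(t)}\Delta x.$$
We may change $x$ affinely, add an affine function of $x$ to $w$, and
multiply $w$ by a positive constant. These operations preserve the cost of
$S$ and the degree of $P$. After a scaling, $P$ remains monic.

\begin{lemma}\label{bloch}
If the open disc with centre $s$ and radius $\varrho$ lies in $\Omega$,
then $|\kappa'(s)/\kappa(s)|\le Cd^2/\varrho$.
\end{lemma}
\begin{proof}
We may assume that $\kappa$ is not constant. The domain $\Omega$ is mapped
injectively into one irreducible component of $P=0$. By (\ref{second}) and
B\'ezout's theorem, $\kappa$ takes each value at most $3d^2$ times. By
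Bloch's theorem \cite{Con}, the image of the disc under $\log\kappa$
contains a disc of radius $\varrho|\kappa'(s)/\kappa(s)|/C$. This image
cannot contain $3d^2+1$ points which are congruent modulo $2\pi i$.
\end{proof}

On a short arc, $\kappa$ may still vary by an exponentially large factor.
We absorb this variation into a polynomial.

\begin{lemma}\label{short}
The slack of a short arc has cost $O(d^2)$.
\end{lemma}
\begin{proof}
Normalize so that $x(0)=w(0)=w'(0)=0$, $x'(s)=(1+\rho s)^{p-1}$ and
$\kappa(0)=1$. Then $|x'|\le2^d$ on $\Omega$. For a holomorphic function
$F$, put
$$\mathcal JF(s)=\int_0^sx'(\sigma)\int_0^\sigma
F(\sigma')x'(\sigma')\,d\sigma'\,d\sigma.$$
Thus $w=\mathcal J\kappa$ and $\mathcal J1=x^2/2$.

By Lemma \ref{bloch}, there is $m_0=O(d^2)$ with $|\log\kappa|\le m_0$ for
$|s|\le2\Lambda$. Put
$$c=\tfrac12\exp(-m_0),\qquad \epsilon=\frac{c}{2\Gamma(d+1)}.$$
Let $\kappa_0$ be the Taylor polynomial of $\kappa-c$ of degree $D$. For
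$|s|\le\Lambda$ we have $|\kappa-c|\ge c$ and
$|\kappa-c-\kappa_0|\le\exp(m_0)2^{-D}$. We can therefore choose
$D=O(d^2)$ so that $\kappa_0$ has no zero for $|s|\le\Lambda$ and
\begin{equation}\label{split}
w=\mathcal J\kappa_0+\tfrac c2x^2+\epsilon e,\qquad
|e|\le1\ \text{ for }|s|\le\Lambda.
\end{equation}

{\it The first term.} Put $\sigma_\tau=\tau s+(1-\tau)t$. The slack of
$\mathcal J\kappa_0$ is
\begin{equation}\label{double}
(s-t)^2\iint_{0\le\tau\le\tau'\le1}
\kappa_0(\sigma_\tau)\,x'(\sigma_\tau)\,x'(\sigma_{\tau'})\,d\tau\,d\tau'.
\end{equation}
We use a classical observation on Bernstein coefficients. Since
$\kappa_0(0)>0$, the polynomial $\kappa_0$ is a product of affine factors
which are positive on $[0,1]$ and of factors
$$(s-z)(s-\bar z)=|z|^2(1-s)^2+2(|z|^2-{\rm Re}\,z)s(1-s)+|1-z|^2s^2$$
with $|z|>1$. So $\kappa_0$ is a form in $(s,1-s)$ with nonnegative
coefficients. The same holds for $x'$ and, for fixed $t$ and $\tau$, for
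$\sigma_\tau$ and $1-\sigma_\tau$. The integral in (\ref{double}) thus
equals $\sum_{i=0}^{D'}\beta_i(t)s^i(1-s)^{D'-i}$, with $D'=D+2p$ and
$\beta_i\ge0$. Hence (\ref{double}) has cost $O(d^2)$.

{\it The other terms.} Choose $1\le B\le\exp(O(d^2))$ with $|w|\le B$ for
$|s|\le\Lambda$. We apply Theorem \ref{taylor} to the root $w/B$ of
$G(s,W)=B^{-d}P(x(s),BW)$, with
$$r=0,\qquad \Pi=(\mathcal J\kappa_0+\tfrac c2x^2)/B,\qquad
E=B/\epsilon,\qquad m=O(d^2).$$
It gives $\Delta e=e'(t)(s-t)-\Gamma(s-t)^2+T$, where $|e'|\le\Gamma$ and
$T$ has cost $O(d^2)$. Put
$$Y_1=\int_0^1x'(\sigma_\tau)\,d\tau,\qquad
Y_2=\int_0^1(1-\tau)x''(\sigma_\tau)\,d\tau.$$
Then $\Delta x=(s-t)Y_1=x'(t)(s-t)+(s-t)^2Y_2$. The slack of
$\frac c2x^2+\epsilon e$ is therefore
$$\epsilon T+(s-t)^2\Big(\frac c2Y_1^2-\epsilon\Gamma
-\epsilon\frac{e'(t)}{x'(t)}Y_2\Big).$$
Fix $t\in(0,1)$ and compare polynomials in $s$ coefficient by coefficient.
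From $x'=(1+\rho s)^{p-1}$ we get $1\le Y_1\le Y_1^2$ and
$0\le Y_2\le dY_1$ in this order. Also $x'(t)\ge1$. By the choice of
$\epsilon$, the expression in parentheses is a polynomial in $s$ of degree
less than $2d$ with nonnegative coefficients. This part of the slack has
cost $O(d^2)$ as well.
\end{proof}

On a long arc, $w$ is close to a monomial after an affine function of $x$
is subtracted. The slack of a monomial has an explicit decomposition, of
the kind used in \cite{S21,S24}, and it dominates the error at all scales.

\begin{lemma}\label{long}
If $C_1$ is large enough, the slack of a long arc has cost $O(d^2)$.
\end{lemma}
\begin{proof}
In this proof the constants do not depend on $C_1$. Normalize so that
$x=s^p$.

{\it Step 1: the leading monomial.} By Lemma \ref{bloch},
$|s\kappa'/\kappa|\le Cd^2$ on $\Omega_{\Theta/2}$. The constant term of its
Laurent series is an integer, which we write as $q-2p$. Its coefficients of
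$\xi^k$ and $\eta^k$, for $k\ge1$, are at most $Cd^2(2/\Theta)^k$ in
absolute value. Integration gives
$$p^2s^{2p}\kappa=cs^q(1+\vartheta),\qquad c>0,\qquad
|\vartheta|\le Cd^2/\Theta\ \text{ on }\Omega_{2\Lambda}.$$
The left-hand side equals $(s\frac d{ds})(s\frac d{ds}-p)w$. This operator
multiplies the coefficient of $s^k$ by $k(k-p)$. The coefficient of $s^q$
on the right is nonzero, so $q\notin\{0,p\}$. For $q+k\notin\{0,p\}$ we
have
$$|q(q-p)|\le(1+|k|)^2\,|(q+k)(q+k-p)|.$$
We now solve for the Laurent coefficients of $w$ and apply Cauchy's
estimates to $\vartheta$. After removing the terms $s^0$ and $s^p$ and
rescaling $w$, we obtain
\begin{equation}\label{mono}
w=s^q(\sigma+\epsilon e),\qquad \sigma={\rm sign}(q(q-p)),\qquad
\epsilon=Cd^2/\Theta\le\tfrac12,
\end{equation}
where $e$ is real on $I$ and $|e|\le1$ on $\Omega_\Lambda$.

On one of the circles $|s|=4$ and $|s|=1/4$ we have $|w|\ge2$, and on the
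other $|w|<1$. By the argument principle, $w$ takes a generic value of
modulus one at $|q|$ points between them. A line meets a nonlinear component
of $P=0$ in at most $d$ points, so $|q|\le d$.

The function $e$ is a root of
$G(s,W)=(\epsilon s^q)^{-d}P(s^p,s^q(\sigma+\epsilon W))$, which satisfies
Assumption G with $m=O(d^2)$. Theorem \ref{taylor}, with $\Pi=0$ and $E=1$,
gives an expansion (\ref{exp}) in which $T$ has cost $O(d^2)$.

{\it Step 2: the slack of a monomial.} For an integer $k$, the slack of
$s^k$ is
\begin{equation}\label{Sk}
S_k=s^k-t^k-\tfrac kp\,t^{k-p}(s^p-t^p)
=(s-t)^2\sum_{j\in\mathbb Z}h_j(k)\,s^{j-1}t^{k-1-j},
\end{equation}
where
$$h_j(k)=(k-j)_+-\tfrac kp(p-j)_+-(1-\tfrac kp)(-j)_+.$$
To verify (\ref{Sk}), take second differences in $j$. The number $h_j(k)$
is the error at $y=k$ of the linear interpolation of the convex function
$(y-j)_+$ at the nodes $0$ and $p$. It vanishes unless
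$\min(0,p,k)<j<\max(0,p,k)$. If $j$ lies in that range and
$k\notin\{0,p\}$, it is a nonzero multiple of $1/p$ with the sign of
$k(k-p)$.

Let $J$ be the set of integers strictly between $\min(0,p,q)$ and
$\max(0,p,q)$, so that $1\le|J|\le2d$. Put
$\mu_j=(s-t)^2s^{j-1}t^{q-1-j}$, a kernel of cost at most one. Then
\begin{equation}\label{lead}
\sigma S_q=\sum_{j\in J}|h_j(q)|\,\mu_j,\qquad |h_j(q)|\ge1/d.
\end{equation}

{\it Step 3: absorbing the error.} Fix $t$ and insert (\ref{exp}) into
(\ref{mono}). The term $s^q(T-\Gamma Q)$ vanishes with its derivative at
$s=t$, so it is its own slack. Hence
\begin{equation}\label{total}
S=\sigma S_q+\epsilon s^qT+
\big[a_0(t)S_q+a_1(t)S_{q+1}+a_2(t)\,rS_{q-1}-\epsilon\Gamma s^qQ\big],
\end{equation}
where $a_1=\epsilon b_1$, $a_2=\epsilon b_2$ and
$a_0=\epsilon(e-b_1\xi-b_2\eta)$. All three are $O(\epsilon)$.

We express the bracket through the $\mu_j$ with $j\in J$. The $j$th monomial
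of $S_{q+1}$ in (\ref{Sk}) is $\xi(t)\mu_j=\xi(s)\mu_{j-1}$, and it occurs
only if $j\in J$ or $j-1\in J$. The $j$th monomial of $rS_{q-1}$ is
$\eta(t)\mu_j=\eta(s)\mu_{j+1}$, and it occurs only if $j\in J$ or
$j+1\in J$. All coefficients $h_j$ involved are $O(d^2)$. Moreover, some
$j\in J$ satisfies $|j-q|\le1$, and for this $j$
$$s^q(\Delta\xi)^2=\xi(s)^{q+1-j}\xi(t)^{j+1-q}\mu_j,\qquad
s^q(\Delta\eta)^2=\eta(s)^{j+1-q}\eta(t)^{q+1-j}\mu_j.$$
The bracket therefore equals
$$\sum_{j\in J}\sum_F B_{jF}(t)F(s)\,\mu_j,\qquad
F\in\{1,\xi,\xi^2,\eta,\eta^2\},\qquad |B_{jF}|\le C\epsilon d^2.$$
Since $\epsilon d^2=C/(C_1d)$, we can fix $C_1$ so that
$\sum_F|B_{jF}|\le1/d$. In $S-\epsilon s^qT$, the coefficient of $\mu_j$ is
then
$$\Big(|h_j(q)|-\sum_F|B_{jF}|\Big)
+\sum_F\Big((B_{jF})_+(1+F(s))+(-B_{jF})_+(1-F(s))\Big).$$
By (\ref{lead}), this is a sum of eleven products of a nonnegative function
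of $t$ and a nonnegative function of $s$. Thus $S-\epsilon s^qT$ has cost at
most $22d$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec:4.3}
First let $K$ be compact with nonempty interior. Apply Lemma \ref{cover} to
its lower boundary and, after a reflection, to its upper boundary. By Lemmas
\ref{short}, \ref{long} and \ref{lift}, each arc lies in a convex subset of
$K$ which has a formulation of size $O(d^2)$. The set $K$ is the convex hull
of these $O(d^2\log d)$ subsets and of $O(d^2\log d)$ points. Lemma
\ref{ops}(i) gives $\soc(K)=O(d^4\log d)$.

If $K$ has empty interior or contains a line, it is described by linear
equations and at most two linear inequalities. In the remaining case, let
$\hat K\subset\R^3$ be the closed cone generated by $\{1\}\times K$. This
cone is pointed, so it has a compact planar base. Its boundary lies in the
zero set of the homogenization of $P$ multiplied by the homogenizing
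variable. The base therefore has degree at most $d+1$, and the first case
applies to it. Lemma \ref{ops}(i) gives a formulation of $\hat K$, and $K$ is
an affine section of $\hat K$. This completes the proof.

\section{On lower bounds for the number of cones}\label{sec:5}
A count of parameters shows that the worst-case size in Theorems \ref{main}
and \ref{lmi} grows at least linearly.

\begin{proposition}\label{lowerbound}
Let $n\ge2$. If every set defined by a real LMI of order $n$ in two
variables has a formulation of size $N$, then $(3N+2)(3N+3)\ge n(n+3)/2$.
\end{proposition}
\begin{proof}
The real polynomials $P$ of degree at most $n$ with $P(0)=1$ form an affine
space of dimension $n(n+3)/2$. By \cite{Nuij}, those whose homogenization is
hyperbolic in the direction $(1,0,0)$ contain an open ball. We may shrink it
so that all its members are irreducible over $\C$. By \cite{HV}, each member
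equals $\det(I+\lambda M_1+\mu M_2)$ for real symmetric $M_1,M_2$ of order
$n$. The corresponding LMI defines
$$K_P=\{x\in\R^2:P(\theta x)\ne0\text{ for }0\le\theta<1\}.$$
The boundary of $K_P$ is infinite, so $K_P$ determines $P$.

A formulation of size $N$ is specified by an affine subspace of $\R^{3N+2}$,
and hence by $(3N+2)(3N+3)$ real parameters. The relation ``these parameters
describe $K_P$'' is semialgebraic. It defines a semialgebraic map from a set
of parameters onto the ball, and such a map does not increase dimension.
\end{proof}

In dimension four, some sets have no formulation at all \cite{Faw,Ave}. One
might still hope for a bound in terms of the degree whenever a formulation
exists. This is false.

\begin{proposition}\label{four}
There are compact convex sets $K_j\subset\R^4$ of degree at most three with
$\soc(K_j)<\infty$ and $\soc(K_j)\to\infty$.
\end{proposition}
\begin{proof}
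Let $K$ be the set of positive semidefinite $3\times3$ Hankel matrices of
trace one, with an interior point as origin. It is a base of the
hyperbolicity cone of the cubic Hankel determinant. By \cite{Nuij}, this cubic
is a limit of strictly hyperbolic cubics. Let $K_j$ be the sections of their
cones by the same hyperplane. By continuity of roots, $K_j\to K$ and
$K_j^\circ\to K^\circ$ in the Hausdorff metric. Smooth hyperbolicity cones are
second-order cone representable \cite{S25}, so $\soc(K_j)<\infty$.

Suppose that $\soc(K_j)\le N$ along a subsequence. Take finitely many points
$x_a\in K$ and $y_b\in K^\circ$, approximate them by points of $K_j$ and
$K_j^\circ$, and apply (\ref{fact}). After a congruence in each block,
$\sum_aA_i(x_a)$ is an orthogonal projection, and we may compress every
$B_i(y_b)$ to its range. All factors are then bounded independently of $j$.
In the limit, the matrix $(1-x_a^Ty_b)$ has a factorization (\ref{fact}) with
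$N+1$ blocks.

Now use the moment matrices of the points $a\in\{1,\dots,l\}$ and the
nonnegative quartics $(x-b)^2(x-b')^2$ with $1\le b<b'\le l$. Up to positive
scalings of rows and columns, the matrix above has entries $(a-b)^2(a-b')^2$.
Fawzi \cite{Faw} proved that the number of $2\times2$ blocks needed to factor
it tends to infinity with $l$. This is a contradiction.
\end{proof}

\section{Conclusion and Further Research}\label{sec:6}
The semidefinite constraints which describe a quadratic fractional program
can be replaced exactly by polynomially many three-dimensional second-order
cones. The reason is that they have only two variables; no simultaneous
canonical form of the matrices is involved. The bound holds for every closed
convex set in the plane of a given degree, however its boundary degenerates.

Our theorem concerns the existence of formulations with real coefficients.
It does not bound their bit length or the time needed to find them, and we do
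not claim a practical improvement over the SDP. An efficient construction is
the first open problem. The second is the true order of growth, which lies
between $d$ and $d^4\log d$. The third is whether a polynomial bound holds in
dimension three, between Theorem \ref{main} and Proposition \ref{four}. For
(P), this would give a single formulation of the cone generated by the values
of $(f_1,f_2,g,1)$, valid for all bounds $u$ and $v$ at once.

\end{document}
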